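\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\db}{\bar\partial}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cond}{Cond}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Extreme Singular Values of Gabor Analysis Matrices\\
with a Random Window and a Prescribed Frame Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
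\maketitle

\begin{abstract}
We study the analysis matrix of a Gabor system $(g,\Lambda)$ in $\C^M$, where $g$ is random and $\Lambda\subset\Z_M\times\Z_M$ is any fixed set with $|\Lambda|\ge M$. Let $\beta(\Lambda)$ be the largest upper frame bound that a unit window can have on $\Lambda$. For a window with independent complex Gaussian entries of variance $1/M$, we show that the expected upper frame bound is comparable to $(|\Lambda|+\beta(\Lambda)\log M)/M$, and that the condition number tends to one in probability if and only if $|\Lambda|/(M+\beta(\Lambda)\log M)\to\infty$. For the same window and convergent redundancy $|\Lambda|/M$, we characterize the sets for which the spectrum follows the Marchenko--Pastur law and, among them, those for which the extreme singular values converge to its edges with overwhelming probability. The sufficient condition for near tightness also holds for Steinhaus windows, and it is met by explicit sets of size proportional to $M$.

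\medskip
\noindent{\bf Index terms:} Gabor frames, structured random matrices, extreme singular values, condition number, matrix concentration.
\end{abstract}

\section{Introduction}

The extreme singular values of a matrix tell how stably a vector can be recovered from its image. In frame theory they appear as frame bounds. If $\Phi$ is an $M\times N$ matrix with $N\ge M$, then
\[
\sigma_{\min}^2(\Phi^*)\|x\|^2\le\|\Phi^*x\|^2\le\sigma_{\max}^2(\Phi^*)\|x\|^2,\qquad x\in\C^M,
\]
and the columns of $\Phi$ form a \emph{frame} when $\sigma_{\min}(\Phi^*)>0$. The \emph{condition number} $\Cond(\Phi^*)=\sigma_{\max}(\Phi^*)/\sigma_{\min}(\Phi^*)$ of the \emph{analysis matrix} $\Phi^*$ is the worst factor by which least squares reconstruction amplifies relative noise. The frame is \emph{tight} if this number is one. We are concerned with frames of the following type.

\begin{definition}[Gabor systems]
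Let $G=\Z_M\times\Z_M$. The \emph{time-frequency shift} by $(k,\ell)\in G$ is the unitary operator $(\pi(k,\ell)x)(m)=e^{2\pi i\ell m/M}x(m-k)$. Given a \emph{window} $g\in\C^M$ and a \emph{frame set} $\Lambda\subset G$, the \emph{Gabor system} $(g,\Lambda)$ consists of the vectors $\pi(\lambda)g$, $\lambda\in\Lambda$. We write $\Phi_\Lambda=\Phi_\Lambda(g)$ for the matrix with these columns, and $N=|\Lambda|$.

A random window is \emph{Gaussian} if $g\sim\mathcal{CN}(0,\frac1MI_M)$. It is \emph{Steinhaus} if its entries are independent and uniform on the circle of radius $M^{-1/2}$.
\end{definition}

Salanevich \cite{Sal} observed that, for a random window, the singular values of $\Phi_\Lambda^*$ depend on the structure of $\Lambda$ as well as on its size, and raised the problem of describing this dependence. Her main theorem says that most sets of size $M^{1+\epsilon}$ give nearly tight frames. We replace the random choice of $\Lambda$ by a deterministic condition, which allows size proportional to $M$. For Gaussian windows we show that this condition is also necessary for asymptotic tightness.

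Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:main} states our results. In Section~\ref{sec:structured} we estimate the parameters that appear in them and treat particular frame sets. The proofs are in Section~\ref{sec:general}, and Section~\ref{sec:discussion} lists what remains open. Standard tools are collected in the Appendix.

\subsection{Related work}\label{sec:related}

The benchmark is an $N\times M$ matrix with independent identically distributed centered entries of variance $1/M$ and finite fourth moment. If $N/M\to r>1$, its extreme singular values tend to $\sqrt r\pm1$ \cite{BY}. For Gabor systems with a Steinhaus window, Pfander and Rauhut \cite{PR} treated all sets of size at most $cM/\log M$. For overcomplete systems the following is known.

\begin{theorem}[{\cite[Theorems 2.2 and 2.3]{Sal}}]\label{th:sal}
Let $g$ be a Steinhaus window and $\varepsilon\in(0,1)$.
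\begin{enumerate}
\item[(i)] For every $\Lambda$, with probability at least $1-\varepsilon$, we have $\sigma_{\max}^2(\Phi_\Lambda^*)\le\frac NM+\sqrt{\frac N\varepsilon(1-\frac N{M^2})}$.
\item[(ii)] Let $m$ be even, and let $\Lambda$ contain each point of $G$ independently with probability $CM^{-1+1/m}\log M$, where $C$ is large in terms of $m$ and $\varepsilon$. Then, with high probability, both frame bounds lie between $(1-\varepsilon)\frac NM$ and $(1+\varepsilon)\frac NM$.
\end{enumerate}
\end{theorem}

Salanevich and Strachan \cite{SS} developed these estimates further and included Gaussian windows. Their bounds for a prescribed set reach the order $N/M$ when $N$ is of order $M^2$.

When $g$ is Gaussian, one can also apply general matrix concentration inequalities to the Hermitian dilation of $\Phi_\Lambda$. The intrinsic freeness bounds of \cite{BBvH} gain over the noncommutative Khintchine inequality when the covariance of the entries is small compared with the matrix variance. Here both have norm of order $N/M$. The closest general result is a recent one of Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang.

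\begin{theorem}[{\cite[Theorem 1.5]{BKNPW}}]\label{th:fock}
Let $Z=\sum_ig_iA_i$, with $A_i$ Hermitian $n\times n$ matrices and $g_i$ independent standard real Gaussians. Let $k^2$ be the largest eigenvalue of the block matrix $(A_jA_i)_{i,j}$. Then
$\E\|Z\|\le2\|\sum_iA_i^2\|^{1/2}+6k\sqrt{\log n}$.
\end{theorem}

The number $k$ is at least the Lipschitz constant of $Z$ as a function of $(g_i)$. We show that, for Gabor matrices, it can be replaced by this Lipschitz constant at the cost of absolute constants, and that the resulting bound is attained by every $\Lambda$ with $N\ge M$. The gain can be a factor $\sqrt{\log M}$; see Example~\ref{ex}(iv).

Our starting point, the splitting of a Gaussian matrix into creation and annihilation parts, is the method of \cite{BKNPW}. The new ingredients are an inverse theorem for time-frequency shifts and an argument that uses it to pass from polynomials of degree $(\log M)^c$, with $c$ small, to the whole spectrum.

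\section{Main results}\label{sec:main}

Time-frequency shifts satisfy $\pi(\lambda)\pi(\mu)=\omega(\lambda,\mu)\pi(\mu)\pi(\lambda)$, where
$\omega((k,\ell),(k',\ell'))=e^{2\pi i(k'\ell-k\ell')/M}$. The structure of a frame set enters our bounds through two numbers.

\begin{definition}
For $\Lambda\subset G$, let $W=(\omega(\lambda,\mu))_{\lambda,\mu\in\Lambda}$ and put
\[
\beta=\beta(\Lambda)=\max_{\|w\|=1}\|\Phi_\Lambda(w)\|^2,\qquad \kappa=\kappa(\Lambda)=\|W\|/M.
\]
\end{definition}

One always has $\beta/M\le\kappa\le1$ (Proposition~\ref{prop:par}). Our main theorem says that the limits $\sqrt{N/M}\pm1$ of the independent model bound the singular values, up to an error controlled by these two numbers.

\begin{theorem}\label{th:main}
There is an absolute constant $\delta>0$, and for each $D\ge1$ a constant $C_D$, with the following property. Let $M\ge2$, let $\Lambda\subset G$ have $N\ge M$ elements, and let $g$ be a Gaussian window. Then, with probability at least $1-M^{-D}$,
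\[
\sqrt{N/M}-1-\Delta\le\sigma_{\min}(\Phi_\Lambda^*)\le\sigma_{\max}(\Phi_\Lambda^*)\le\sqrt{N/M}+1+\Delta,
\]
where
\[
\Delta=C_D\left(\kappa^{1/5}+\sqrt{\frac{\beta\log M}{M}}+\frac{\sqrt{N/M}}{(\log M)^{\delta}}\right).
\]
\end{theorem}

\begin{corollary}\label{cor:tight}
Let $g$ be a Steinhaus or a Gaussian window, $\varepsilon\in(0,1)$ and $D\ge1$. There are constants $C'_D$ and $M_0(\varepsilon,D)$ such that, if $M\ge M_0(\varepsilon,D)$ and
\begin{equation}\label{eq:cond}
N\ge C'_D\,\varepsilon^{-2}\,(M+\beta\log M),
\end{equation}
then
\[
\PP\left\{\frac NM(1-\varepsilon)\le\sigma_{\min}^2(\Phi_\Lambda^*)\le\sigma_{\max}^2(\Phi_\Lambda^*)\le\frac NM(1+\varepsilon)\right\}\ge1-M^{-D}.
\]
\end{corollary}

Condition \eqref{eq:cond} holds for explicit sets and for random sets of size $O(\varepsilon^{-2}M)$. Thus the corollary contains Theorem~\ref{th:sal}(ii) and its strengthening conjectured in \cite{Sal}; see Example~\ref{ex}. For Gaussian windows, neither $\beta$ nor $\kappa$ is an artifact of the proof.

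\begin{theorem}\label{th:iff}
Let $g$ be a Gaussian window, $M\ge2$ and $N\ge M$. In (ii) and (iii), $\Lambda$ runs through a sequence of frame sets with $M\to\infty$.
\begin{enumerate}
\item[(i)] With absolute constants $c,C>0$,
\[
c\,\frac{N+\beta\log M}{M}\le\E\,\sigma_{\max}^2(\Phi_\Lambda^*)\le C\,\frac{N+\beta\log M}{M}.
\]
\item[(ii)] $\Cond(\Phi_\Lambda^*)\to1$ in probability if and only if $N/(M+\beta\log M)\to\infty$.
\item[(iii)] Let $N/M\to r\in[1,\infty)$. The empirical eigenvalue distribution of $\Phi_\Lambda\Phi_\Lambda^*$ converges weakly in probability to the Marchenko--Pastur law on $[(\sqrt r-1)^2,(\sqrt r+1)^2]$ if and only if $\kappa\to0$. When it does, the estimate
\[
\PP\left\{|\sigma_{\min}(\Phi_\Lambda^*)-(\sqrt r-1)|+|\sigma_{\max}(\Phi_\Lambda^*)-(\sqrt r+1)|>\varepsilon\right\}=O(M^{-D})
\]
holds for all $\varepsilon,D>0$ if and only if $\beta=o(M/\log M)$.
\end{enumerate}
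\end{theorem}

For Steinhaus windows we obtain the constants $\pm1$ under a stronger assumption. It involves the \emph{additive energy} $\En(\Lambda)$, the number of solutions of $\lambda_1-\lambda_2=\lambda_3-\lambda_4$ in $\Lambda$. Note that $\En(\Lambda)\le N^3$ always.

\begin{theorem}\label{th:stein}
Let $g$ be a Steinhaus window, and consider frame sets with $M\to\infty$, $M\le N=O(M)$ and $\En(\Lambda)=o(M^3/\log^4M)$. For all $\varepsilon,D>0$ and all large $M$, with probability at least $1-M^{-D}$, every singular value of $\Phi_\Lambda^*$ is within $1+\varepsilon$ of $\sqrt{N/M}$.
\end{theorem}

\section{Analysis matrices for particular frame sets}\label{sec:structured}

Inner products are conjugate linear in the first variable. We shall often use that the matrices $M^{-1/2}\pi(\lambda)$, $\lambda\in G$, form an orthonormal basis for the Hilbert--Schmidt inner product, and that
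\begin{equation}\label{eq:twirl}
\frac1M\sum_{z\in G}\pi(z)Y\pi(z)^*=(\Tr Y)I.
\end{equation}
The next lemma is a relative of the Lov\'asz theta bound for the commutation index of Pauli operators, for which see \cite{ACKK,XSW}.

\begin{lemma}\label{lem:bessel}
If finitely many unitary matrices satisfy $U_\lambda U_\mu=\Sigma_{\lambda\mu}U_\mu U_\lambda$ with scalars $\Sigma_{\lambda\mu}$, then $\|\sum c_\lambda U_\lambda\|^2\le\|\Sigma\|\sum|c_\lambda|^2$.
\end{lemma}

\begin{proof}
We have $U_\lambda^*U_\mu=\Sigma_{\mu\lambda}U_\mu U_\lambda^*$. Hence, for a unit vector $x$,
\[
\Big\|\sum c_\lambda U_\lambda x\Big\|^2=\sum_{\lambda,\mu}\Sigma_{\mu\lambda}\langle\bar c_\mu U_\mu^*x,\bar c_\lambda U_\lambda^*x\rangle\le\|\Sigma\|\sum|c_\lambda|^2.\qedhere
\]
\end{proof}

By orthogonality of characters, the matrix $(\omega(\lambda,\mu))$ on $G\times G$ has norm $M$. The matrix $(\omega(\lambda,\mu)^2)$ has norm at most $2M$, since $\lambda\mapsto2\lambda$ is at most four-to-one. It is the matrix $\Sigma$ of the family $\pi(\lambda)\otimes\pi(\lambda)$, and also of
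\[
\rho(\lambda)=\pi(\lambda)\otimes\pi(\lambda)^*.
\]
For $A\subset G$, let $n_A(\nu)$ count the representations of $\nu$ as a difference of two elements of $A$, so that $\En(A)=\sum n_A(\nu)^2$. If $Y=\sum_{\lambda\in A}c_\lambda\rho(\lambda)$ with $|c_\lambda|\le1$, then $Y^*Y=\sum c'_\nu\rho(\nu)$ with $|c'_\nu|\le n_A(\nu)$. Therefore
\begin{equation}\label{eq:energy}
\|Y\|^4\le2M\En(A).
\end{equation}

\begin{proposition}\label{prop:par}
For every $\Lambda\subset G$ we have $\beta\le M\kappa\le\min\{M,(M\En(\Lambda))^{1/4}\}$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:bessel} gives $\beta\le\|W\|$, and $\|W\|\le M$ because $W$ is a submatrix of a matrix of norm $M$. The function $F(\nu)=\sum_{\mu\in\Lambda}\omega(\nu,\mu)$ satisfies $\sum|F|^4=M^2\En(\Lambda)$. By the Cauchy--Schwarz inequality, $\Tr W^4=\sum_\nu n_\Lambda(\nu)|F(\nu)|^2\le M\En(\Lambda)$.
\end{proof}

\begin{example}\label{ex}\mbox{}
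\begin{enumerate}
\item[(i)] \emph{Full lines.} Let $\Lambda=F\times\Z_M$ with $F\neq\emptyset$. A standard basis vector as window shows that $\beta=M$. So, for a Gaussian window, the condition number tends to one exactly when $|F|/\log M\to\infty$.

\item[(ii)] \emph{Parabolas.} Fix an integer $r\ge1$ and let $\Lambda=\{(k,k^2+j):k\in\Z_M,\ 0\le j<r\}$. Then $n_\Lambda(\nu_1,\nu_2)\le2r^2\gcd(\nu_1,M)$ and $\sum_{\nu_2}n_\Lambda(\nu_1,\nu_2)=r^2M$. The divisor bound gives $\En(\Lambda)\le M^{2+o(1)}$, so $\beta/M\le\kappa\le M^{-1/4+o(1)}$. Theorems~\ref{th:iff}(iii) and~\ref{th:stein} apply to this explicit set, for all large $M$.

\item[(iii)] \emph{Random sets.} Let $\Lambda$ contain each point independently with probability $\tau\ge1/M$. Separating the quadruples with a repeated point, we get
$\E\,\En(\Lambda)\le\tau^4M^6+4\tau^2M^4+\tau M^2\le6\tau^4M^6$.
With probability $1-O(M^{-1/2})$ we thus have $N\ge\tau M^2/2$ and $\En(\Lambda)\le\tau^4M^{13/2}$, and then $\beta\le2NM^{-1/8}$. Hence \eqref{eq:cond} holds for large $M$ once $\tau\ge4C'_D\varepsilon^{-2}/M$. This is \cite[Conjecture 5.1]{Sal}, with the constant in $\tau$ depending on the accuracy.

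\item[(iv)] \emph{Two commuting subgroups.} Let $M=m(m+1)$ and $\Lambda=mG\cup(m+1)G$. The matrices $W$ of the two subgroups have norms $m+1$ and $m$, so $\beta\le2m+1$. As $N=2M$, a Gaussian window has $\E\sigma_{\max}^2(\Phi_\Lambda^*)=O(1)$. On the other hand, $\omega=1$ between the subgroups, so the largest eigenvalue of $W$ is $(1-o(1))M$, and the Marchenko--Pastur law fails. Also, the number $k$ of Theorem~\ref{th:fock} is at least $1-o(1)$, by the computation in Lemma~\ref{lem:LR}. That theorem therefore gives only $\E\sigma_{\max}=O(\sqrt{\log M})$.
\end{enumerate}
\end{example}

\section{Analysis matrices for an arbitrary frame set}\label{sec:general}

We begin with four lemmas. In them, $C$ denotes absolute constants and $\K$ an arbitrary auxiliary Hilbert space. An operator acts as the identity on every tensor factor on which it is not defined. For $f\colon G\to[0,\infty)$ put
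\[
\beta(f)=\max_{\|x\|=\|w\|=1}\sum_\lambda f(\lambda)|x^*\pi(\lambda)w|^2,
\]
so that $\beta(\Lambda)=\beta(\one_\Lambda)$. Let $\mathcal H$ be $\C^M$ or $\C^\Lambda$. For $\eta\in\mathcal H\otimes\C^M\otimes\K$, we measure the overlap of $\eta$ with product vectors by
\[
v(\eta)=\sup\frac1M\sum_{z\in G}\|(x_z\otimes w_z)^*\eta\|^2.
\]
Here $(x_z\otimes w_z)^*\eta\in\K$, and the supremum runs over families of unit vectors $x_z\in\mathcal H$ and $w_z\in\C^M$ with $\frac1M\sum_zw_zw_z^*=I$. By \eqref{eq:twirl}, we may take $w_z=\pi(z)w$ or its complex conjugate.

The first lemma is the inverse theorem. Its use of the Balog--Szemer\'edi--Gowers theorem is modeled on inverse theorems for the Gowers $U^3$ norm \cite{Gow} and their versions for quantum states \cite{AD}.

\begin{lemma}\label{lem:inverse}
There is an absolute constant $a\in(0,\frac15]$ such that the following holds. Let $f\colon G\to\C$ satisfy $|f|\le1$ and $\sum|f|\le M$, and put $T_f=\frac1M\sum_\lambda f(\lambda)\rho(\lambda)$. Then
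\begin{enumerate}
\item[(i)] $\|T_f\eta\|\le Cv(\eta)^{5a}$ for all $\eta\in\C^M\otimes\C^M\otimes\K$ with $\|\eta\|\le1$;
\item[(ii)] $\|T_f\|\le C(\beta(|f|)/M)^{5a}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $\theta=\|T_f\eta\|^2/2\le1/2$, and assume $\theta>0$. It suffices to find unit vectors $x',x$ with
\begin{equation}\label{eq:orbit}
\frac1M\sum_z\|(\pi(z)x'\otimes\pi(z)x)^*\eta\|^2\ge\theta^C.
\end{equation}
Let $\chi(\lambda)=\langle\eta,\rho(\lambda)\eta\rangle$ and $A=\{\lambda:|\chi(\lambda)|\ge\theta\}$. Since
\[
2\theta\le M^{-2}\sum_{\lambda,\mu}|f(\lambda)f(\mu)\chi(\mu-\lambda)|\le\theta+|A|/M,
\]
we have $|A|\ge\theta M$. Choose unimodular $c_\lambda$ with $c_\lambda\chi(\lambda)=|\chi(\lambda)|$. Then $\|\sum_Ac_\lambda\rho(\lambda)\|\ge\theta|A|$, and \eqref{eq:energy} gives $\En(A)\ge\theta^5|A|^3/2$. By Lemma~\ref{lem:bsg}, there is $A'\subset A$ with $|A'|\ge\theta^CM$ and $|A'-A'-A'|\le\theta^{-C}|A'|$.

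Next we pass from $\rho$ to $\pi$ by Fell's absorption trick. Let $U_\lambda=c_\lambda^2\rho(\lambda)\otimes\rho(\lambda)$. Testing on $\eta\otimes\eta$, and using that $\overline{\pi(2\lambda)}\otimes\pi(2\lambda)$ fixes $\sum_je_j\otimes e_j$, we get
\[
\theta^2|A'|\le\Big\|\sum_{\lambda\in A'}U_\lambda\Big\|\le\Big\|\sum_{\lambda\in A'}U_\lambda\otimes\overline{\pi(2\lambda)}\otimes\pi(2\lambda)\Big\|.
\]
The unitaries $U_\lambda\otimes\overline{\pi(2\lambda)}$ commute, because $\omega(2\lambda,2\mu)=\omega(\lambda,\mu)^4$. Diagonalizing them shows that the last norm equals $\|\sum_{A'}c'_\lambda\pi(2\lambda)\|$ for some unimodular $c'_\lambda$. The norm of a matrix is at most twice its numerical radius. So there is a unit vector $x$ such that $\chi_x(\lambda)=x^*\pi(\lambda)x$ satisfies $\sum_{\mu\in A'}|\chi_x(2\mu)|\ge\theta^2|A'|/2$. By H\"older's inequality,
\[
\sum_{t\in A'-A'-A'}\ \sum_{\nu\in G}|\chi(\nu+t)|^2|\chi_x(\nu)|^4\ge\frac14\sum_{\lambda,\mu\in A'}|\chi(\lambda)|^2|\chi_x(2\mu)|^4\ge\theta^C|A'|^2.
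\]
Thus the inner sum is at least $\theta^CM$ for some $t$. The functions $|\chi|^2$ and $|\chi_x|^4$ are positive definite on $G$, since $\rho\otimes\bar\rho$ and $\pi\otimes\bar\pi$ are unitary representations. Their Fourier coefficients are therefore nonnegative, and the inner sum is largest at $t=0$. We conclude that $\sum|\chi|^2|\chi_x|^4\ge\theta^CM$.

Let $F(s)$ be the left side of \eqref{eq:orbit} for $x'=\pi(s)x$. Inserting the expansions
$xx^*=\frac1M\sum\overline{\chi_x(\lambda)}\pi(\lambda)=\frac1M\sum\chi_x(\mu)\pi(\mu)^*$ gives
\[
F(s)=\frac1M\sum_\lambda\omega(s,\lambda)\chi(\lambda)|\chi_x(\lambda)|^2.
\]
Hence $\sum_sF(s)=M\|\eta\|^2\le M$ and $\sum_sF(s)^2=\sum|\chi|^2|\chi_x|^4\ge\theta^CM$. As $F\ge0$, some $s$ has $F(s)\ge\theta^C$. This proves \eqref{eq:orbit}.

(ii) Let $t=\|T_f\|>0$, and let $\eta$ be a unit eigenvector of $T_f^*T_f$ for the eigenvalue $t^2$. The unitaries $U_z=\pi(z)\otimes\pi(z)$ commute with $T_f$. So $Z=\frac1M\sum_zU_z^*\eta\eta^*U_z$ has its range in the same eigenspace, and $\|Z\|\le2$ by Lemma~\ref{lem:bessel}. Thus $Z\preceq2t^{-2}T_f^*T_f$, and \eqref{eq:orbit} yields
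\[
(t^2/2)^C\le2t^{-2}\|T_f(x'\otimes x)\|^2.
\]
Viewed as a matrix, $MT_f(x'\otimes x)=\sum f(\lambda)(\pi(\lambda)x')(\pi(\lambda)^*x)^T$ is the product of a matrix of norm at most $\beta(|f|)^{1/2}$ and one of Hilbert--Schmidt norm $(\sum|f|)^{1/2}$. Therefore $\|T_f(x'\otimes x)\|^2\le\beta(|f|)/M$, and (ii) follows.
\end{proof}

From now on $N\ge M$, and $\gamma\sim\mathcal{CN}(0,I_M)$. We use the notation
\[
y=\frac MN,\quad b=\frac\beta N,\quad p=\log M,\quad X=X(\gamma)=\frac{\Phi_\Lambda(\gamma)}{\sqrt N}=\sum_j\gamma_jX_j,\quad S=XX^*.
\]
For a Gaussian window, $\Phi_\Lambda$ is distributed as $X/\sqrt y$. We have $b\le y\kappa\le1$ and
\begin{equation}\label{eq:var}
\sum_jX_jX_j^*=I,\qquad\sum_jX_j^*X_j=yI,\qquad\|X(h)\|\le\sqrt b\,\|h\|.
\end{equation}
Unless a bound is called pointwise, norms of vector-valued functions of $\gamma$ are $L^2$ norms. In the lemmas, the space $L^2$ is regarded as a part of $\K$. Let $\partial_j=\partial/\partial\gamma_j$ and $\db_j=\partial/\partial\bar\gamma_j$, and write $\partial\xi=\sum_j\partial_j\xi\otimes e_j$ and $\db\xi=\sum_j\db_j\xi\otimes e_j$. The adjoints in $L^2$ are $\partial_j^*=\gamma_j-\db_j$ and $\db_j^*=\bar\gamma_j-\partial_j$, and $[\partial_i,\partial_j^*]=[\db_i,\db_j^*]=\delta_{ij}$. As in \cite{BKNPW}, we split multiplication by $X$:
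\[
L=\sum_jX_j\partial_j^*,\qquad R=\sum_jX_j^*\db_j^*,\qquad X=L+R^*,\qquad X^*=R+L^*.
\]
All functions below are smooth, with derivatives of at most polynomial growth.

\begin{lemma}\label{lem:LR}
For $\xi$ with values in $\C^\Lambda\otimes\K$ and $\psi$ with values in $\C^M\otimes\K$,
\[
\|L\xi\|^2=y\|\xi\|^2+\langle\partial\xi,B\,\partial\xi\rangle,\qquad
\|R\psi\|^2=\|\psi\|^2+\langle\db\psi,B'\,\db\psi\rangle.
\]
Here $B=V^*(K\otimes I)V$, where $K=\overline W/N$ and $V=\bigoplus_{\lambda\in\Lambda}\pi(\lambda)^T$ acts on $\C^\Lambda\otimes\C^M$. Further, $B'=T_{y\one_\Lambda}\mathsf F=\mathsf FT_{y\one_{-\Lambda}}$, where $\mathsf F$ exchanges the factors of $\C^M\otimes\C^M$.
\end{lemma}

\begin{proof}
By the commutation relations and \eqref{eq:var},
\[
\|L\xi\|^2=y\|\xi\|^2+\sum_{i,j}\langle X_i\partial_j\xi,X_j\partial_i\xi\rangle.
\]
The last sum equals $\frac1N\sum_{\lambda,\mu}\langle\partial\xi_\lambda,(\pi(\lambda)^*\pi(\mu))^T\partial\xi_\mu\rangle$, and we have
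$(\pi(\lambda)^*\pi(\mu))^T=\overline{\omega(\lambda,\mu)}\;\overline{\pi(\lambda)}\,\pi(\mu)^T$. This gives the first identity. In the same way,
\[
\|R\psi\|^2-\|\psi\|^2=\sum_{i,j}\langle X_i^*\db_j\psi,X_j^*\db_i\psi\rangle=\frac1N\sum_{\lambda\in\Lambda}\langle\db\psi,(\pi(\lambda)\otimes I)\mathsf F(\pi(\lambda)^*\otimes I)\db\psi\rangle.
\]
The operator in the last summand is $\rho(\lambda)\mathsf F=\mathsf F\rho(-\lambda)$.
\end{proof}

Note that $\|B\|=y\kappa$ and $\Tr K^2=1$, and that $\|B'\|\le\min\{1,Cb^a\}$ by Lemma~\ref{lem:inverse}(ii). A polynomial $\xi$ of degree at most $n$ in $\gamma,\bar\gamma$ satisfies $\|\partial\xi\|^2+\|\db\xi\|^2\le n\|\xi\|^2$. So $X$ and $X^*$ have norm at most $2\sqrt{n+1}$ on such polynomials, and
\begin{equation}\label{eq:mom}
\E\Tr S^k\le M(4k)^k\quad(k\ge1),\qquad\E\|X\|^{2k}\le(Cp)^k\quad(k\le p).
\end{equation}

The estimate $\|B\|=y\kappa$ alone bounds the correction to $\|L\xi\|^2$ by $ny\kappa\|\xi\|^2$. The next lemma shows that, when $\beta$ is small, the term $y\kappa$ is paid only once. It rests on a bound for sums of nearly orthogonal projections, of the kind used to prove monogamy of entanglement \cite{TFKW}.

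\begin{lemma}\label{lem:mono}
Let $\Lambda'\subset\Lambda$ and $\epsilon=(\beta(\Lambda')/N)^a$. There is an orthogonal projection $P\preceq\one_{\Lambda'}$ on $\C^\Lambda\otimes\C^M$ such that, for all $\xi$,
\begin{equation}\label{eq:P}
\|B(\one_{\Lambda'}-P)\|\le\epsilon,\qquad\|P\partial\xi\|^2\le\|\xi\|^2+C\epsilon\|\partial\xi\|^2.
\end{equation}
Moreover, for all $\psi$,
\begin{equation}\label{eq:Lstar}
\|\one_{\Lambda'}L^*\psi\|^2\le y(1+\kappa)\|\psi\|^2+C\epsilon\|\partial\psi\|^2.
\end{equation}
\end{lemma}

\begin{proof}
We may assume $\Lambda'\ne\emptyset$. Let $\Pi$ be the spectral projection of $\one_{\Lambda'}K^2\one_{\Lambda'}$ for $[\epsilon^2,\infty)$, and put $P=V^*(\Pi\otimes I)V$. This gives the first bound. The range of $\Pi$ has an orthonormal basis of at most $\epsilon^{-2}$ eigenvectors $u_\alpha$. The rows of $K$ have norm $N^{-1/2}$, so the eigenvalue equation gives $|u_\alpha|\le\epsilon^{-1}N^{-1/2}\one_{\Lambda'}$.

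On $\C^\Lambda\otimes(\C^M)^{\otimes n}$, let $P_i$ and $V_i$ act on $\C^\Lambda$ and the $i$th copy of $\C^M$. For $i\ne j$ we have $\|P_iP_j\|=\|\Pi V_iV_j^*\Pi\|$. The blocks of the latter operator are
\[
\sum_\lambda\overline{u_\alpha(\lambda)}u_{\alpha'}(\lambda)\rho(\lambda)^T=\epsilon^{-2}T_f^T,\qquad f=\epsilon^2M\overline{u_\alpha}u_{\alpha'}.
\]
As $|f|\le y\one_{\Lambda'}$, Lemma~\ref{lem:inverse}(ii) gives $\|T_f\|\le C\epsilon^5$, whence $\|P_iP_j\|\le C\epsilon$. The sum $\sum_iP_i$ has the same norm as the block matrix $(P_iP_j)_{i,j}$, so its norm is at most $1+Cn\epsilon$.

The eigenspaces of $\sum_j\partial_j^*\partial_j$, with eigenvalues $n=0,1,\dots$, decompose $L^2$ orthogonally. The operator $\partial$ lowers $n$ by one and $L$ raises it by one, so it suffices to treat one eigenspace at a time. There, $\partial^n\xi$ is a symmetric tensor of squared norm $n!\|\xi\|^2$, and
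\[
\|P\partial\xi\|^2=\frac{\|P_1\partial^n\xi\|^2}{(n-1)!}=\frac1{n!}\sum_{i=1}^n\|P_i\partial^n\xi\|^2\le(1+Cn\epsilon)\|\xi\|^2.
\]
This proves \eqref{eq:P}. If also $\xi=\one_{\Lambda'}\xi$, then $\langle\partial\xi,B\partial\xi\rangle\le y\kappa\|P\partial\xi\|^2+2\epsilon\|\partial\xi\|^2$. Hence $\|L\xi\|^2\le(y(1+\kappa)+Cn\epsilon)\|\xi\|^2$, and \eqref{eq:Lstar} follows by taking adjoints.
\end{proof}

The last lemma says that a vector with small overlap $v$ is detected only on a subset with small $\beta$.

\begin{lemma}\label{lem:hidden}
Let $\eta=\sum_j\eta_j\otimes e_j\in\mathcal H\otimes\C^M\otimes\K$ satisfy $\|\eta\|\le1$ and $v(\eta)\le\epsilon^3$, where $0<\epsilon\le1$. There is a partition $\Lambda=\Lambda'\cup\Lambda''$ with $\beta(\Lambda')\le\epsilon N$ such that
\begin{enumerate}
\item[(i)] $\|\one_{\Lambda''}\sum_jX_j^*\eta_j\|^2\le\epsilon$, if $\mathcal H=\C^M$;
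\item[(ii)] $\|B\one_{\Lambda''}\eta\|^2\le2\epsilon$, if $\mathcal H=\C^\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
In each case we construct $F\ge0$ with $\beta(F)\le\epsilon^2$ and set $\Lambda'=\{\lambda\in\Lambda:F(\lambda)\ge\epsilon/N\}$. Then $\beta(\Lambda')\le\epsilon N$ and $\sum_{\Lambda''}F\le\epsilon$.

(i) The vectors $\Omega_\lambda=M^{-1/2}\sum_j\pi(\lambda)e_j\otimes e_j$ form an orthonormal basis, and $(\pi(z)\otimes\overline{\pi(z)})\Omega_\lambda=\omega(z,\lambda)\Omega_\lambda$. Put $F(\lambda)=\|\Omega_\lambda^*\eta\|^2$. Parseval's identity gives
\[
\frac1M\sum_z\|(\pi(z)x\otimes\overline{\pi(z)w})^*\eta\|^2=\sum_\lambda F(\lambda)|x^*\pi(\lambda)w|^2,
\]
so $\beta(F)\le v(\eta)$. The $\lambda$th coordinate of $\sum_jX_j^*\eta_j$ is $\sqrt y\,\Omega_\lambda^*\eta$, which proves (i).

(ii) Write $V\eta=\sum_\alpha u_\alpha\otimes\eta^\alpha$, with $u_\alpha$ an orthonormal basis of $\C^\Lambda$ and $\eta^\alpha$ mutually orthogonal. Let $t_\alpha=\|\eta^\alpha\|^2$. Time-frequency shifts commute up to phases, so there are diagonal unitaries $\Gamma_z$ with $V(\Gamma_z\otimes\overline{\pi(z)})=(I\otimes\overline{\pi(z)})V$. By \eqref{eq:twirl}, for unit vectors $\zeta$ and $w$,
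\[
v(\eta)\ge\frac1M\sum_z\|(\Gamma_z\zeta\otimes\overline{\pi(z)}w)^*\eta\|^2=\sum_\alpha t_\alpha\Big\|\sum_\lambda\overline{u_\alpha(\lambda)}\zeta(\lambda)\pi(\lambda)^Tw\Big\|^2.
\]
Keeping one term and maximizing over $\zeta$ and $w$, we get $t_\alpha\beta(|u_\alpha|^2)\le\epsilon^3$. At most $1/\epsilon$ of the $t_\alpha$ are at least $\epsilon$. So $F=\sum_{t_\alpha\ge\epsilon}t_\alpha|u_\alpha|^2$ has $\beta(F)\le\epsilon^2$. Finally,
\[
\|B\one_{\Lambda''}\eta\|^2=\sum_\alpha t_\alpha\|K\one_{\Lambda''}u_\alpha\|^2\le\epsilon\Tr K^2+\sum_{\Lambda''}F\le2\epsilon.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

Constants may now depend on $D$, unless they are called absolute. We may assume that $M$ is large in terms of $D$. Indeed, $\|X\|\le\|\gamma\|$, so the remaining values of $M$ are covered by increasing $C_D$. Put
\[
\delta=\frac a{40},\qquad d=\sqrt y\,\kappa^{1/5}+\sqrt{bp}+p^{-\delta},\qquad J_k=\{t\ge0:|t-1|\le\sqrt y+kd\}.
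\]
We must find $k=k(D)$ such that the spectrum of $\sqrt S$ lies in $J_k$ with probability at least $1-M^{-D}$. We shall use that
\begin{equation}\label{eq:bd}
p^{10\delta}b^a\le d^2.
\end{equation}
Indeed, the left side is at most $p^{-10\delta}$ if $b\le p^{-1/2}$, and at most $p^{1/2}\le bp$ otherwise.

The proof has two parts. First we show that outlying singular vectors, if there are any, are almost orthogonal to each fixed vector. Then we show that, on vectors with this property, $R$ nearly preserves norms and $L^*$ has norm not much above $\sqrt y$. Since $X^*=R+L^*$, such vectors cannot be outliers.

\begin{lemma}\label{lem:local}
For every $D'\ge1$ there is $k_1$ such that the following holds for large $M$. Let $x(\gamma)$ be either a fixed unit vector, or $X(\gamma)\zeta$ for a fixed unit vector $\zeta$. With probability at least $1-M^{-D'}$, all $\gamma'$ with $\|\gamma'-\gamma\|\le1$ satisfy the pointwise bound
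\[
\big\|\one_{[0,\infty)\setminus J_{k_1}}\big(\sqrt{S(\gamma')}\big)\,x(\gamma')\big\|\le e^{-2p^\delta}.
\]
\end{lemma}

\begin{proof}
For fixed $k\ge1$, let $\ell_k$ be the increasing affine function that maps $\{t^2:t\in J_k\}$ onto $[-1,1]$. This interval has length between $2d$ and $(2+kd)^2$, and $p^{-\delta}\le d\le3\sqrt p$. Hence the coefficients of $\ell_k$ are bounded by $p^C$, and
\begin{equation}\label{eq:gap}
|\ell_k(t^2)|\ge1+\frac{2d^2}{(2+kd)^2}\ge1+c_kp^{-2\delta}\qquad(t\ge0,\ t\notin J_{k+1}).
\end{equation}

Let $n=\lfloor p^{10\delta}\rfloor$. By Lemma~\ref{lem:LR}, by \eqref{eq:Lstar} with $\Lambda'=\Lambda$, and by \eqref{eq:bd}, every polynomial $\psi$ of degree at most $n$ and norm one satisfies $|\|R\psi\|-1|\le Cd$ and $\|L^*\psi\|\le\sqrt y+Cd$. So $\|X^*\psi\|\in J_{k_0}$ for an absolute constant $k_0\ge1$. In other words, the compression of $\ell_{k_0}(S)$ to polynomials of degree at most $n$ is a contraction. Thus $\|\ell_{k_0}(S)^j\psi\|\le\|\psi\|$ when $\deg\psi\le n/2$ and $j\le n/4$. Let $\Pi=\Pi(\gamma)$ be the spectral projection of $\sqrt S$ for $J_{k_0+1}$. By \eqref{eq:gap},
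\begin{equation}\label{eq:low}
\|(I-\Pi)\psi\|\le e^{-p^{7\delta}}\|\psi\|\qquad(\deg\psi\le n/2).
\end{equation}

In the rest of this proof, norms are pointwise. Let $m=\lceil p^{4\delta}\rceil$ and $0\le j\le m$. Using $X(\gamma+h)=X(\gamma)+X(h)$, expand $S(\gamma+h)^jx(\gamma+h)$ into at most $2^{2m+1}$ products. A product with $s$ factors $X(h)$ or $X(h)^*$ has the form $\sum_{i\in\Z_M^s}h^i\xi_i(\gamma)$. Here the $h^i$ are monomials in $h,\bar h$ with $\sum_i|h^i|^2=\|h\|^{2s}$. The $\xi_i$ are polynomials of degree at most $2m+1\le n/2$ that do not depend on $h$, and \eqref{eq:var} gives
\[
\sum_i\|\xi_i(\gamma)\|^2\le\max\{1,\|X(\gamma)\|\}^{4m+2}.
\]
By \eqref{eq:mom} and \eqref{eq:low}, $\E\sum_i\|(I-\Pi)\xi_i\|^2\le p^{Cm}e^{-2p^{7\delta}}$. The Markov and Cauchy--Schwarz inequalities now give a set $\mathcal A$ of probability at least $1/2$ on which $\|X(\gamma)\|\le C\sqrt p$ and
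\[
\|(I-\Pi(\gamma))S(\gamma+h)^jx(\gamma+h)\|\le p^{Cm}e^{-p^{7\delta}}\quad\text{for all }j\le m,\ \|h\|\le\sqrt{D'p}+2.
\]

Fix such $\gamma$ and $h$. Since $\|X(h)\|\le Cd$, there is $k=k(D')$ such that $\|X(\gamma+h)^*u\|\in J_k$ for all unit vectors $u$ in the range of $\Pi(\gamma)$. So $Y=\ell_k(S(\gamma+h))$ satisfies $\|\Pi Y\Pi\|\le1$ and $\|Y\|\le p^C$. The vectors $x_j=Y^jx(\gamma+h)$ satisfy $\|(I-\Pi)x_j\|\le e^{-p^{6\delta}}$ for $j\le m$. From
\[
x_{j+1}=\Pi Y\Pi x_j+\Pi Y(I-\Pi)x_j+(I-\Pi)x_{j+1}
\]
we get $\|x_m\|\le\|x_0\|+1\le C\sqrt p$. By \eqref{eq:gap}, the spectral component of $x_0$ outside $J_{k+1}$ has norm at most $C\sqrt p\,(1+c_kp^{-2\delta})^{-m}\le e^{-2p^\delta}$. This is the claimed bound at the point $\gamma+h$, with $k_1=k+1$. Finally, by Lemma~\ref{lem:iso}, a Gaussian vector lies within distance $\sqrt{D'p}$ of $\mathcal A$ with probability at least $1-M^{-D'}$.
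\end{proof}

Take $k_1$ for $D'=4D+10$, and let $k=\max\{k_1,C_0\}$, where $C_0$ is the absolute constant found at the end of Step~4. Suppose, for a contradiction, that $\sqrt S$ has an eigenvalue outside $J_{k+2}$ with probability greater than $M^{-D}$. Call a quantity \emph{negligible} if it is at most $e^{-cp^\delta}$ for some $c>0$ and all large $M$. We denote such quantities by $\mathfrak o$. They remain negligible after multiplication by $p^C$ and after taking a fixed positive power.

\medskip
\noindent\emph{Step 1: a test function.} On one of the two sides of $J_{k+2}$, an eigenvalue occurs with probability at least $M^{-D}/2$. For $0\le i\le\lceil p\rceil$, let $J^i=J_{k+1+i/\lceil p\rceil}$, and let $\nu_i$ be the expected number of eigenvalues on that side of $J^i$. All $\nu_i$ lie in $[M^{-D}/2,M]$, so $\nu_i\le C\nu_{i+1}$ for some $i$.

Let $u$ be a cutoff as in Lemma~\ref{lem:cutoff}, of width $d/\lceil p\rceil$, that equals one on the chosen side of $J^{i+1}$ and vanishes on $J^i$ and on its other side. Put $U=u(\sqrt S)$. With the Hilbert--Schmidt norm, we regard $U$ as a function with values in $\C^M\otimes\C^M$, and the second factor as a part of $\K$. Then $\|U\|^2\le\nu_i$ and $\|U^3\|^2\ge\nu_{i+1}$. Define
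\[
\psi=U^3/\|U^3\|.
\]
In each term of a first or second derivative of $U^3$, some factor $U$ is not differentiated. Estimate the factors to its left and right by the two bounds in \eqref{eq:cutoff}. It follows that $\psi$ and its arrays of first and second derivatives have $L^2$ norm at most $p^C$ and pointwise norm at most $M^{D+1}$. By construction,
\begin{equation}\label{eq:contra}
\|\psi\|=1,\qquad\|X^*\psi\|\notin J_k.
\end{equation}

Let $q$ be a cutoff of width $d$ that vanishes on $J_k$ and equals one on $[0,\infty)\setminus J_{k+1}$, and put $Q=q(\sqrt S)$. Then $\psi=Q\psi$. Since $\sqrt y/d\le\kappa^{-1/5}$, Lemma~\ref{lem:cutoff} gives, with absolute constants,
\begin{equation}\label{eq:Q}
\|(\db Q)\psi\|\le C/d,\qquad\|(\partial Q)\psi\|\le C\kappa^{-1/5},\qquad\|(\partial^2Q)\psi\|\le C\kappa^{-2/5}.
\end{equation}

\medskip
\noindent\emph{Step 2: three vectors with negligible overlap.} Fix unit vectors $x\in\C^M$ and $\zeta\in\C^\Lambda$. On the event of Lemma~\ref{lem:local} for $x$, and for every unit vector $h$, the function $t\mapsto Q(\gamma+th)x$ is bounded by $e^{-2p^\delta}$ on $[0,1]$. Its second derivative is bounded by $Cb/d^2\le C$. Taylor's formula at $t=e^{-p^\delta}$ bounds its derivative at zero by $Ce^{-p^\delta}$. Using both $h$ and $ih$, we see that the matrices with rows $x^*\partial_jQ$ and with rows $x^*\db_jQ$ have operator norm at most $Ce^{-p^\delta}$ on this event.

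Let $F$ be any function with values in $\C^M\otimes\K$ and pointwise norm at most $M^{D+1}$. We obtain
\begin{equation}\label{eq:test}
\|x^*QF\|^2+\|x^*(\partial Q)F\|^2+\|x^*(\db Q)F\|^2+\|\zeta^*X^*QF\|^2\le Ce^{-2p^\delta}\|F\|^2+M^{-2}.
\end{equation}
Indeed, by \eqref{eq:mom} and Lemma~\ref{lem:cutoff}, the exceptional events contribute at most $p^CM^{2D+2}M^{-D'/2}\le M^{-2}$.

Consider the vectors with components
\[
\eta^{(1)}_j=Q\,\db_j\psi,\qquad\eta^{(2)}_j=(\partial Q)\,\partial_j\psi,\qquad\eta^{(3)}_j=L^*(Q\,\partial_j\psi),
\]
where in $\eta^{(2)}$ the index of $\partial Q$ is included in $\K$. They have norm at most $p^C$, and we claim that all three have negligible $v$. For the first two, apply \eqref{eq:test} with $x=x_z$ and with $F=w_z^*\db\psi$ or $F=w_z^*\partial\psi$, and sum over $z$. Since $\frac1M\sum w_zw_z^*=I$, this gives $v\le p^Ce^{-2p^\delta}+M^{-1}$. For the third, let $F=w_z^*\partial\psi$ and use $L^*=X^*-R$:
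\[
\zeta^*L^*(QF)=\zeta^*X^*QF-\sum_i\db_i^*\varphi_i,\qquad\varphi_i=(X_i\zeta)^*QF.
\]
The commutation relations give $\|\sum_i\db_i^*\varphi_i\|^2\le\sum_i(\|\varphi_i\|^2+\|\db\varphi_i\|^2)$. Since $\sum_i\|X_i\zeta\|^2\le1$, the product rule and \eqref{eq:test} yield
\[
\|\zeta^*L^*(QF)\|^2\le Ce^{-2p^\delta}(\|F\|^2+\|\db F\|^2)+CM^{-2}.
\]
Taking $\zeta=x_z$ and summing over $z$ proves the claim.

\medskip
\noindent\emph{Step 3: the norm of $R\psi$.} In this step and the next, multiplicative constants are absolute. We have $\db\psi=(\db Q)\psi+\eta^{(1)}$. By Lemma~\ref{lem:inverse}(i), applied to $p^{-C}\eta^{(1)}$, the norm $\|B'\eta^{(1)}\|$ is negligible. So Lemma~\ref{lem:LR}, \eqref{eq:Q} and \eqref{eq:bd} give
\[
\big|\|R\psi\|^2-1\big|\le Cb^a/d^2+\mathfrak o\le Cd^2.
\]
In particular, $|\|R\psi\|-1|\le Cd$.

\medskip
\noindent\emph{Step 4: the norm of $L^*\psi$.} Let $\psi'=(\partial Q)\psi$, so that $\partial\psi'=(\partial^2Q)\psi+\eta^{(2)}$. Apply Lemma~\ref{lem:hidden}(i) to $p^{-C}\eta^{(2)}$. It gives a partition for which $\beta(\Lambda')/N$ is negligible. On $\Lambda'$ we use \eqref{eq:Lstar}. On $\Lambda''$ the contribution of $\eta^{(2)}$ to $L^*\psi'=\sum_jX_j^*\partial_j\psi'$ is negligible, and the map $\eta\mapsto\sum_jX_j^*\eta_j$ has norm $\sqrt y$. Hence
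\begin{equation}\label{eq:psiprime}
\|L^*\psi'\|\le\sqrt{2y}\,\|\psi'\|+\sqrt y\,\|(\partial^2Q)\psi\|+\mathfrak o\le C\sqrt y\,\kappa^{-2/5}+\mathfrak o.
\end{equation}

Now let $\xi=L^*\psi$. As $L^*$ commutes with each $\partial_j$, we have $\partial\xi=L^*\psi'+\eta^{(3)}$, and $\|\partial\xi\|\le p^C$. Take a new partition by applying Lemma~\ref{lem:hidden}(ii) to $p^{-C}\eta^{(3)}$, and let $P$ be the projection of Lemma~\ref{lem:mono} for its part $\Lambda'$. Then
\[
\partial\xi=\big[P\partial\xi+\one_{\Lambda''}L^*\psi'\big]+\big[(\one_{\Lambda'}-P)\partial\xi+\one_{\Lambda''}\eta^{(3)}\big].
\]
The image of the second bracket under $B$ has negligible norm. The two terms in the first bracket are orthogonal. By \eqref{eq:P} and \eqref{eq:psiprime},
\[
\langle\partial\xi,B\partial\xi\rangle\le y\kappa\big(\|\xi\|^2+Cy\kappa^{-4/5}\big)+\mathfrak o.
\]
Since $\|\xi\|^2=\langle L\xi,\psi\rangle\le\|L\xi\|$, Lemma~\ref{lem:LR} gives
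\[
\|\xi\|^4\le y(1+\kappa)\|\xi\|^2+Cy^2\kappa^{1/5}+\mathfrak o.
\]
Solving this quadratic inequality, we find $\|\xi\|^2\le y(1+C\kappa^{1/5})+\mathfrak o$. Hence $\|L^*\psi\|\le\sqrt y+Cd$.

Together with Step~3, this gives $|\|X^*\psi\|-1|\le\sqrt y+C_0d$ with an absolute constant $C_0$. As $k\ge C_0$, this contradicts \eqref{eq:contra}. So the spectrum of $\sqrt S$ lies in $J_{k+2}$ with probability at least $1-M^{-D}$. Division by $\sqrt y$ proves the theorem. \qed

\subsection{Proof of Corollary \ref{cor:tight}}

Let $H=S-I=\sum_{i,j}(\gamma_i\bar\gamma_j-\delta_{ij})X_iX_j^*$. If $C'_D$ and $M_0$ are large enough, Theorem~\ref{th:main} gives $\|H\|\le\varepsilon/2$ with probability at least $1-M^{-2D-4}$. This settles the Gaussian case. Since $\|H\|\le1+\|\gamma\|^2$, it also gives $\E(\|H\|-\varepsilon/2)_+\le CM^{-D-1}$.

The numbers $M^{-1/2}\gamma_j/|\gamma_j|$ form a Steinhaus window $g$, which is independent of the moduli $|\gamma_j|$. Let $H'=y\,\Phi_\Lambda(g)\Phi_\Lambda(g)^*-I$. From $\E|\gamma_j|=\sqrt\pi/2$ and $\E|\gamma_j|^2=1$ we get $\E(H\mid g)=\frac\pi4H'$. By the inequalities of Jensen and Markov,
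\[
\PP\{\|H'\|>\varepsilon\}\le\frac{\E(\|H\|-\varepsilon/2)_+}{(\pi/4-1/2)\varepsilon}\le M^{-D}
\]
for large $M$. \qed

\subsection{Proof of Theorem \ref{th:iff}}

We keep the notation $H=S-I$ and begin with two computations.

\medskip
\noindent\emph{A lower bound.} We use the standard second moment argument for a planted signal. Let $w$ be a unit window attaining $\beta$, and put $h=\sqrt{p/8}\,\pi(z)w$, with $z$ uniform on $G$ and independent of $\gamma$. Then $\|S(h)\|=bp/8$. Let $(z',h')$ be an independent copy of $(z,h)$. The density of $\gamma\pm h$ with respect to the law of $\gamma$ has second moment
\[
\E e^{2\,\mathrm{Re}\langle h,h'\rangle}\le1+e^{p/4}\,\E|\langle\pi(z)w,\pi(z')w\rangle|\le1+M^{-1/4},
\]
by convexity and \eqref{eq:twirl}. So both laws are within $M^{-1/8}/2$ of the law of $\gamma$ in total variation. As $2S(h)=H(\gamma+h)+H(\gamma-h)-2H(\gamma)$, one of the three matrices $H$ here has norm at least $bp/16$. Therefore
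\begin{equation}\label{eq:lower}
\PP\{\|H\|\ge bp/16\}\ge(1-M^{-1/8})/3.
\end{equation}

\medskip
\noindent\emph{Low moments.} Let $m_k=\frac1M\E\Tr H^k$ and $Z_t=\pi(\lambda_t)^*\pi(\lambda_{t+1})$, with indices modulo $k$. Wick's formula gives
\[
m_k=\frac1{MN^k}\sum_{\lambda_1,\dots,\lambda_k\in\Lambda}\ \sum_\alpha\ \prod_{\text{cycles }(t,\alpha(t),\dots)}\Tr(Z_tZ_{\alpha(t)}\cdots),
\]
where $\alpha$ runs over the permutations with $\alpha(t)\ne t+1$ for all $t$. The identity contributes $y^{k-1}$. Since $Z_1\cdots Z_k=I$, commuting the factors gives $Z_k\cdots Z_1=\prod_t\omega(\lambda_{t+1},\lambda_t)I$. So for $k\ge3$ the reversed cycle contributes $\Tr K^k$. For $k=4$ there are seven further permutations. The transpositions $(13)$ and $(24)$ contribute $y^2$ each. The four reversed $3$-cycles contribute $y\Tr K^3$ each. Finally, $(13)(24)$ contributes $\frac1M\Tr(T^*T)^2\ge0$, where $T=T_{y\one_\Lambda}$. Thus
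\begin{equation}\label{eq:wick}
m_2=y,\qquad m_3=y^2+\Tr K^3,\qquad m_4\ge2y^2+y^3+4y\Tr K^3+\Tr K^4.
\end{equation}

\medskip
(i) The claim is that $\E\|S\|$ is comparable to $1+bp$. The upper bound follows from Theorem~\ref{th:main} with $D=2$, using $\|S\|\le\|\gamma\|^2$ on the exceptional event. The lower bound follows from $\E\|S\|\ge1$, from $\|S\|\ge\|H\|-1$, and from \eqref{eq:lower}.

(ii) We have $\frac1M\Tr S=\|\gamma\|^2/M\to1$ in probability. So the condition number tends to one in probability exactly when $\|H\|\to0$ in probability. By Theorem~\ref{th:main}, this holds if $y+bp\to0$. Conversely, it forces $bp\to0$ by \eqref{eq:lower}. It also forces $y=m_2\to0$, since $m_4$ is bounded by \eqref{eq:mom}.

(iii) Suppose that the Marchenko--Pastur law holds. By \eqref{eq:mom}, the expected moments converge too, so $m_3=y^2+o(1)$ and $m_4=2y^2+y^3+o(1)$. Now \eqref{eq:wick} gives first $\Tr K^3\to0$ and then $\Tr K^4\to0$. As $\|K\|=y\kappa$, we get $\kappa\to0$.

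Conversely, let $\kappa\to0$. Then $b$, $\|B\|$ and $\|B'\|$ tend to zero. By Lemma~\ref{lem:LR}, $L^*L=y+o(1)$ and $R^*R=1+o(1)$ in operator norm on polynomials of any fixed degree. Put $\psi_{-1}=0$, $\psi_0=M^{-1/2}I$, $\psi_{2j+1}=R\psi_{2j}$ and $\psi_{2j+2}=L\psi_{2j+1}$. Then $\psi_j\perp\psi_0$ for $j\ge1$, and
\[
X^*\psi_{2j}=\psi_{2j+1}+y\psi_{2j-1}+o(1),\qquad X\psi_{2j+1}=\psi_{2j+2}+\psi_{2j}+o(1).
\]
Up to $o(1)$, the moment $\frac1M\E\Tr S^k=\langle\psi_0,S^k\psi_0\rangle$ is therefore the sum over Dyck paths of length $2k$, with weight $y$ for each down step from an even height. These sums are the moments of the Marchenko--Pastur law with mean one and ratio $y$. For a $1$-Lipschitz function $F$, the statistic $\frac1M\Tr F(\sqrt S)$ is $\sqrt b$-Lipschitz in $\gamma$. By Lemma~\ref{lem:iso}, it deviates from its mean by more than $t$ with probability at most $2e^{-ct^2/b}$. This proves convergence in probability.

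If in addition $bp\to0$, these deviation probabilities are $O(M^{-D})$ for every $D$. So, with the required probability, there are singular values near both edges. Theorem~\ref{th:main} excludes singular values beyond them. For the converse, choose unit vectors with $\|X(w)^*x\|=\sqrt b$ and put $\zeta=b^{-1/2}X(w)^*x$. Then $x^*X(\gamma)\zeta$ is a complex Gaussian variable of variance $b$, so $\PP\{\|X\|\ge3\}\ge e^{-9/b}$. The upper edge for $X$ is at most $2$. Hence the estimate in (iii), for all $D$, forces $bp\to0$. \qed

\subsection{Proof of Theorem \ref{th:stein}}

Here we only need to transfer the argument of \cite{BKNPW} to the torus. Let $\gamma=\sqrt M\,g$. The monomials $\gamma^n$, $n\in\Z^M$, form an orthonormal basis of $L^2$, and we give $\gamma^n$ the degree $\sum|n_j|$. Redefine $\partial_j$ to lower $n_j$ by one if $n_j\ge1$, and $\db_j$ to raise $n_j$ by one if $n_j\le-1$. Both are zero on the other monomials. Then $\gamma_j=\partial_j^*+\db_j$ as before, and
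\[
[\partial_i,\partial_j^*]=[\db_i,\db_j^*]=\delta_{ij}\one_{\{n_j=0\}}.
\]
We have $\|X_j\|^2\le b$, and a monomial of degree $m$ has at most $m$ nonzero exponents. So, on unit polynomials of degree at most $m$, the identities of Lemma~\ref{lem:LR} hold up to an error $bm$. We also still have $\|\partial\xi\|^2+\|\db\xi\|^2\le m$ for such polynomials.

By Proposition~\ref{prop:par} and \eqref{eq:energy}, the numbers $b$, $\|B\|$ and $\|B'\|$ are all $o(1/p)$. For any fixed $C_1$, every unit polynomial $\psi$ of degree at most $C_1p$ therefore satisfies $|\|X^*\psi\|-1|\le\sqrt y+o(1)$. Let $\ell$ map $\{t^2:t\ge0,\ |t-1|\le\sqrt y(1+\varepsilon/2)\}$ affinely onto $[-1,1]$. As in the proof of \eqref{eq:low}, we get $\E\Tr\ell(S)^{2j}\le M$ for $2j\le C_1p$ and large $M$. A singular value $t$ of $X^*$ with $|t-1|>\sqrt y(1+\varepsilon)$ has $|\ell(t^2)|\ge1+c$, where $c>0$ depends only on $\varepsilon$ and $\sup N/M$. Such a singular value exists with probability at most $M(1+c)^{-2j}$. For $j=\lfloor C_1p/2\rfloor$ and $C_1$ large, this is at most $M^{-D}$. \qed

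\section{Further discussion}\label{sec:discussion}

Our necessary conditions concern Gaussian windows only. They fail for Steinhaus windows, for which $F\times\Z_M$ always gives a tight frame \cite{Sal}. A characterization in the Steinhaus case therefore needs a finer parameter than $\beta$. We also have not proved Theorem~\ref{th:main} itself for Steinhaus windows, because the comparison in Corollary~\ref{cor:tight} loses a factor $4/\pi$.

We do not expect the exponent $1/5$ in Theorem~\ref{th:main} to be optimal, and we do not know whether the last term of $\Delta$ is needed. That term is the reason why $M$ must be large in terms of $\varepsilon$ in Corollary~\ref{cor:tight}. Finally, Theorem~\ref{th:iff}(iii) shows that $\beta=o(M/\log M)$ is necessary for edge convergence with overwhelming probability. We make no such claim for convergence in probability.

\appendix
\section{Appendix: combinatorial and analytic tools}

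The first lemma combines the Balog--Szemer\'edi--Gowers theorem with the Pl\"unnecke--Ruzsa inequalities.

\begin{lemma}[{\cite[Chapters 2 and 6]{TV}}]\label{lem:bsg}
Let $A$ be a finite subset of an abelian group with $\En(A)\ge|A|^3/s$, where $s\ge2$. Then some $A'\subset A$ satisfies $|A'|\ge s^{-C}|A|$ and $|A'-A'-A'|\le s^C|A'|$, with an absolute constant $C$.
\end{lemma}

\begin{lemma}[Gaussian concentration, \cite{Led}]\label{lem:iso}
Let $\gamma\sim\mathcal{CN}(0,I_M)$ and $t>0$. If $\PP\{\gamma\in\mathcal A\}\ge1/2$, then $\PP\{\mathrm{dist}(\gamma,\mathcal A)>t\}\le e^{-t^2}$. If $F$ is real and $1$-Lipschitz, then $\PP\{|F(\gamma)-\E F(\gamma)|>t\}\le2e^{-ct^2}$, with an absolute constant $c>0$.
\end{lemma}

Fix a smooth even probability density $\vartheta$ supported in $[-\frac12,\frac12]$, and let $\vartheta_s(t)=s^{-1}\vartheta(t/s)$. A \emph{cutoff of width $s$} is a function $\one_E*\vartheta_s$ or $1-\one_E*\vartheta_s$, where $E=-E$ is a union of at most two bounded intervals.

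\begin{lemma}\label{lem:cutoff}
Let $q$ be a cutoff of width $s$. Then $Q=q(\sqrt S)$ is a smooth function of $\gamma$ with bounded derivatives. Let $(Q_i)_{i\in\Z_M^m}$ be an array of its derivatives of order $m\in\{1,2\}$, each differentiation being of a fixed type $\partial$ or $\db$. Then, pointwise and with an absolute constant $C$,
\begin{equation}\label{eq:cutoff}
\Big\|\sum_iQ_i^*Q_i\Big\|\le Cs^{-2m},\qquad\Big\|\sum_iQ_iQ_i^*\Big\|\le Cs^{-2m}.
\end{equation}
If only $\partial$ occurs, the first bound improves to $Cy^ms^{-2m}$. The second derivative of $Q$ along a unit vector has operator norm at most $Cbs^{-2}$.
\end{lemma}

\begin{proof}
We may assume $q=\one_E*\vartheta_s$. As $q$ is even, $Q$ is the upper left block of
\[
q(\mathbf X)=\frac1{2\pi}\int\hat q(t)e^{it\mathbf X}\,dt,\qquad\mathbf X=\begin{pmatrix}0&X\\X^*&0\end{pmatrix}.
\]
We have $|\hat q(t)|\le4|\hat\vartheta(st)|/|t|$, so $\int|t|^m|\hat q(t)|\,dt\le C_ms^{-m}$ for $m\ge1$. By Duhamel's formula, a derivative of order $m$ of $e^{it\mathbf X}$ is $(it)^m$ times an average of products of $m$ first derivatives of $\mathbf X$, separated by unitary matrices. By \eqref{eq:var},
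\[
\sum_j(\partial_j\mathbf X)^*\partial_j\mathbf X\preceq yI,\qquad\sum_j\partial_j\mathbf X(\partial_j\mathbf X)^*\preceq I,\qquad\db_j\mathbf X=(\partial_j\mathbf X)^*.
\]
The derivative of $\mathbf X$ along a unit vector has norm at most $\sqrt b$. Apply these bounds to one factor at a time, and then use the triangle inequality for the average and the integral.
\end{proof}

\end{document}
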